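# Mode Hopping Is an Attractor of GAN Training: Stable Limit Cycles of the Primal-Dual Flow on a Finite Alphabet

Claude

*Autonomous unpublished manuscript*

## Abstract

On a finite alphabet, the objective of a generative adversarial network (GAN) is the Lagrangian of a convex program, and primal-dual updates of the generated probabilities converge to the data. We show that this guarantee is lost once the probabilities are a softmax of trainable logits. We use the original loss, one discriminator logit per symbol, and a softmax with one logit fixed at zero. For every alphabet with at least three symbols and almost every direction in an explicit cone of nearly uniform data, simultaneous training with a fast generator can have arbitrarily many exponentially stable limit cycles. On each cycle the generator is collapsed onto one symbol nearly all the time, and it keeps hopping among all symbols. Yet both players have full capacity, and the equilibrium is unique and locally stable. Stable cycles also exist on large alphabets when every logit is trained. The results extend to the non-saturating loss, to minibatch training, and to the modified generator objective of Chen, Wang and Ge.

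## 1 Introduction

A GAN fits a generated distribution $q$ to a data distribution $p$ by playing against a discriminator $D$ (Goodfellow et al., 2014). On the alphabet $\{0,\dots,m\}$, of size $n=m+1$, the game is

$$\min_q\max_D\ L(D,q)=\sum_i p_i\log D_i+\sum_i q_i\log\big(2(1-D_i)\big).\tag{1}$$

Chen, Wang and Ge (2018) observed that $L$ is a Lagrangian with multipliers $q_i$, so that primal-dual updates of $(D,q)$ recover $p$.

Actual training takes gradient steps on parameters. Goodfellow (2016) posed the convergence of these simultaneous steps as an open problem. Local stability is known (Nagarajan and Kolter, 2017; Heusel et al., 2017). Global convergence is known, from suitable initializations, when each output has its own separate parameters (Flokas et al., 2021). Normalized probabilities do not have this property. For parameterizations that are not equivalent to mirror descent, adversarially chosen loss sequences can defeat gradient descent (Barakat et al., 2026). A discriminator, however, does not choose its sequence: it climbs one fixed objective that is concave in $D$.

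The best-known failure in practice is *mode hopping*: the generator collapses onto one mode, is driven to another, and never settles (Metz et al., 2017). Existing explanations use additional ingredients. The Dirac-GAN has singular distributions and a neutral equilibrium (Mescheder et al., 2018). Other examples restrict the discriminator to intervals, kernels or a single clipped weight (Li et al., 2018; Becker et al., 2022; Delgadino et al., 2024). Durr et al. (2022) study collapse in an effective particle model. Attracting cycles are known for specially constructed games (Hsieh et al., 2021), and neutral cycles for a constructed game with a two-sided Polyak–Łojasiewicz condition (Mourrat, 2026). We know of no proof that mode hopping can attract the training of (1) when supports overlap and capacity is unlimited.

In this paper we give such a proof. Chen et al. attribute collapse to the generator's failure to follow the dual update, and illustrate this with disjoint supports. We show that this failure is enough on its own. Our contributions are as follows:

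- For every $n\ge3$ we construct stable cycles of total mode collapse for the softmax with a reference logit (Theorem 2). There are no cycles for $n=2$.
- When all logits are trained and $n$ is large, we construct stable cycles for data that are uniform except for one more likely symbol. The generator drops that symbol nearly all the time (Theorem 3).
- We show that the cycles survive other losses, minibatch noise, and the finite-alphabet form of the remedy proposed by Chen et al.

The cycles attract open sets of initializations. We do not estimate the size of these sets or the thresholds in the theorems.

## 2 Limit Cycles of Weakly Coupled Oscillators

We first state a stability criterion. It is a form of averaging at a resonance (Sanders et al., 2007), which we prove because we need to allow impulses. A *stable cycle* is a nonconstant periodic orbit whose nontrivial Floquet multipliers lie strictly inside the unit circle. It attracts a neighborhood exponentially and persists under small changes of the parameters.

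Consider phases $\varphi\in(\mathbb R/\mathbb Z)^m$, log-periods $\ell\in\mathbb R^m$ and a scalar $\mu$, with

$$\varphi_i'=e^{-\ell_i}+\epsilon G_i,\qquad \ell_i'=\epsilon F_i,\qquad \mu'=\epsilon H.\tag{2}$$

Here $F,G,H$ are smooth in $(\varphi,\ell,\mu,\epsilon)$, except possibly at *walls* $\{k_j\varphi_j\in\mathbb Z\}$, where the $k_j$ are positive integers. They are smooth up to each wall from either side. A trajectory crossing a single wall may also jump along it by $\epsilon J$, with $J$ smooth. We record this jump in $(G,F,H)$ as the term $Jk_je^{-\ell_j}\delta_j$, where $\delta_j$ is the 1-periodic Dirac comb evaluated at $k_j\varphi_j$.

A bar, or $\langle\cdot\rangle$, denotes the average at $\epsilon=0$ over the common shifts $\varphi+s\mathbf 1$, $s\in[0,1]$. Call $\varphi$ *regular* if this line never meets two walls at once. The averages are smooth near regular points.

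**Theorem 1.** *Suppose that, whenever $\ell_1=\dots=\ell_m$, the function $\bar F$ does not depend on $\mu$ and $\bar H=-\nu\mu$ for a constant $\nu>0$. Let $\bar F$ vanish at $(\varphi^*,(\log S)\mathbf 1,0)$, with $\varphi^*$ regular. At this point put*

$$A=\partial_\varphi\bar F,\qquad C=\partial_\ell\bar F+\partial_\varphi\bar G.$$

*Suppose that $A$ has eigenvalues $0=a_1<a_2<\dots<a_m$. Take left and right eigenvectors with $u_j^\top e_j=1$ and $e_1=\mathbf 1$, and define the rates $\nu_j=u_j^\top Ce_j$.*

*If $\nu_1\ne0$, then for small $\epsilon>0$ the system has a periodic orbit tending to the unperturbed orbit through this point. Its nontrivial multipliers are $1-\epsilon S\nu+o(\epsilon)$, $1+\epsilon S\nu_1+o(\epsilon)$, and, for each $j\ge2$, a conjugate pair of squared modulus $1+\epsilon S\nu_j+o(\epsilon)$. In particular, it is a stable cycle if all the $\nu_j$ are negative.*

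**Proof:** See Appendix 7.1.

## 3 Mode Hopping in Standard GAN Training

### 3.1 GAN with a softmax generator

Let $D_i=1/(1+e^{-w_i})$ and $q_i=e^{\theta_i}/Z$, where $Z=\sum_je^{\theta_j}$. Simultaneous training with learning-rate ratio $\eta$ is the flow

$$\dot w=\nabla_wL,\qquad \dot\theta=-\eta\nabla_\theta L.\tag{3}$$

The *reference softmax*, or multinomial logit, fixes $\theta_0=0$. The *full softmax* trains every logit; it conserves $\sum_i\theta_i$, which we set to zero. Both represent every positive distribution.

For $d\in\mathbb R^m$, let $p(d,\epsilon)$ be the distribution with $p_i-p_0=\epsilon d_i$. Let $\mathcal K$ be the open cone of vectors $d$ with one negative entry, all other entries positive, and $\max_i d_i+\min_i d_i>0$.

**Theorem 2.** *Fix $n\ge3$, $\delta>0$ and an integer $M$. For almost every $d\in\mathcal K$, all sufficiently small $\epsilon>0$, and all $\eta\ge\eta_0(d,\epsilon)$, the flow (3) with the reference softmax and data $p(d,\epsilon)$ has at least $M$ stable cycles. On each of them:*

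1. *for every symbol $i$, we have $q_i>1-\delta$ during a fraction at least $1/n-\delta$ of the period;*
2. *$|D_i-1/2|<\delta$ for all symbols at all times.*

The cone requires that the reference symbol be the second least likely, and that its probability be closer to the smallest probability than to the largest. The latter condition holds for at least half of all directions away from the uniform distribution, since reflection exchanges the top and bottom gaps. So $\mathcal K$ contains a fraction at least $1/(2n)$ of all directions. At least half of all directions are covered by some choice of reference symbol.

Stable cycles do not require a fixed logit.

**Theorem 3.** *Fix $c>1$ and $\delta>0$. Let symbol 1 be $c$ times as likely as each of the other symbols. For every sufficiently large $n$ there is a ratio $\eta$ of order $n^2$ for which (3) with the full softmax has a stable cycle. On this cycle, for each $i\in\{1,2\}$, we have $q_i<\delta p_i$ during a fraction at least $1-\delta$ of the period.*

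**Proof:** See Appendix 7.3.

Both proofs use the rewards $r_i=-\log(2(1-D_i))$. From $\dot w_i=p_i(1-D_i)-q_iD_i$ we obtain

$$4\dot r_i=p_i\big(1-(1-e^{-r_i})^2\big)-q_i(2-e^{-r_i})^2.$$

After absorbing the factor 4 into time and $\eta$, the flow becomes

$$\dot\theta_i=\eta q_i\Big(r_i-\sum_jq_jr_j\Big),\qquad 
\dot r_i=p_i\big(1-\alpha r_i+O(r_i^2)\big)-q_i\big(1+\beta r_i+O(r_i^2)\big),\tag{4}$$

with smooth remainders and $(\alpha,\beta)=(0,2)$. We use only that

$$\gamma:=\frac{\alpha+\beta}{3}>0,\qquad \lambda:=\frac{4\alpha+2\beta}{n}>0.\tag{5}$$

Theorem 3 needs only the first inequality.

### 3.2 GAN as a system of coupled oscillators

Take the reference softmax and $p=p(d,\epsilon)$. Put $r=\epsilon R$ and $t=\epsilon\tau$. Define $\rho_i=R_i-R_0$ and $\mu=\frac1n\sum_{i=0}^mR_i$, so that $R_0=\mu-\frac1n\sum_{j\ge1}\rho_j$. With primes for $d/d\tau$,

$$\begin{aligned}
\rho_i'&=q_0-q_i+\epsilon\Big[d_i-\frac\alpha n\rho_i-\beta(q_iR_i-q_0R_0)\Big]+O(\epsilon^2),\\
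\mu'&=-\frac\epsilon n\Big[\alpha\mu+\beta\sum_{j=0}^mq_jR_j\Big]+O(\epsilon^2).
\end{aligned}\tag{6}$$

From here to the end of Section 3.3, indices range over $1,\dots,m$. Let $\kappa=1/(\eta\epsilon^2)$, $y_i=e^{\theta_i}$ and $X_i=2\kappa(\sinh\theta_i+\theta_i)$. Then

$$X_i'=\frac{(1+y_i)^2}{Z^2}\Big[\rho_i+\sum_{j\ne i}y_j(\rho_i-\rho_j)\Big].\tag{7}$$

Letting $\kappa\to0$ gives a *switched system*, in which (6) holds together with the following rules.

- In *stage 0*, all $X_i<0$. Here $q_0=1$ and $X_i'=\rho_i$ for all $i$.
- In *stage $j$*, only $X_j$ is positive. Here $q_j=1$, $X_j'=\rho_j$, and $X_i'=0$ for $i\ne j$.

**Claim 1.** *Fix $\epsilon$. Suppose that a stable cycle of the switched system crosses the surfaces $X_j=0$ transversally and one at a time. Then (6)–(7) has a stable cycle for all small $\kappa$, and this cycle and its period converge to the given ones as $\kappa\to0$.*

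**Proof:** See Appendix 7.2.

We now put the switched system in the form (2), using a clock that runs only during stage 0. In that stage set $v_i=(\rho_i^2-2X_i)^{1/2}$ and $z_i=\rho_i/(2v_i)$.

At $\epsilon=0$, each $v_i$ is constant, and $z_i$ increases from $-1/2$ to $1/2$ in clock time $2v_i$. Stage $i$ then lasts for a real time $2v_i$. It takes $\rho_i$ linearly from $v_i$ to $-v_i$ and leaves the other $(X_j,\rho_j)$ unchanged. So the $m$ oscillators are independent.

Let $B_a$ denote the 1-periodic Bernoulli functions. In terms of $z=B_1$, we have $B_2=z^2-1/12$ and $B_3=z^3-z/4$. Given positive integers $k_i$, define coordinates by

$$z_i=B_1(k_i\varphi_i),\qquad e^{\ell_i}=2k_iv_i,\qquad\text{so that }\rho_i=e^{\ell_i}z_i/k_i.$$

A change $d\rho_i$ at fixed $X_i$ changes $\ell_i$ by $4k_ie^{-\ell_i}z_i\,d\rho_i$ and $\varphi_i$ by $e^{-\ell_i}(1-4z_i^2)\,d\rho_i$. Stage $j$ has duration $e^{\ell_j}/k_j+O(\epsilon)$, so it contributes to (2) its mean rate of change times $\delta_j$.

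During stage $i$, the energy $\rho_i^2/2+X_i$ changes at rate $\epsilon\rho_i$ times the first bracket in (6). To first order, the mean of this rate is $-\epsilon(\alpha+m\beta)v_i^2/(3n)$. Thus, at $\epsilon=0$,

$$\begin{aligned}
F_i&=4k_ie^{-\ell_i}z_i\Psi_i-\frac{\alpha+m\beta}{3n}\delta_i,\qquad G_i=e^{-\ell_i}(1-4z_i^2)\Psi_i,\\
H&=-\frac{\alpha+\beta}{n}\mu\Big(1+\sum_j\delta_j\Big)+\frac{\beta}{n^2}\sum_i\rho_i\Big(1+\sum_{j\ne i}\delta_j\Big),
\end{aligned}$$

where $\Psi_i=\beta R_0+(d_i-\alpha\rho_i/n)(1+\sum_{j\ne i}\delta_j)$.

For $i\ne j$ let $N_{ij}=\operatorname{lcm}(k_i,k_j)$ and

$$b^{(a)}_{ij}=N_{ij}^{-a}B_a\big(N_{ij}(\varphi_i-\varphi_j)\big),\qquad x_{ij}=b^{(1)}_{ij},\qquad b_{ij}=b^{(2)}_{ij}.$$

Regularity means that $N_{ij}(\varphi_i-\varphi_j)\notin\mathbb Z$ for all $i\ne j$. At regular points $x_{ij}=-x_{ji}$, and the $\varphi_i$-derivatives of $x_{ij},b_{ij},b^{(3)}_{ij}$ are $1,2x_{ij},3b_{ij}$. The Fourier series $B_a(s)=-a!\sum_{l\ne0}e^{2\pi\mathrm ils}/(2\pi\mathrm il)^a$ gives

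$$\langle B_a(k_i\varphi_i)\delta_j\rangle=k_i^ab^{(a)}_{ij},\qquad
\langle B_a(k_i\varphi_i)B_1(k_j\varphi_j)\rangle=\frac{k_i^ak_j}{a+1}b^{(a+1)}_{ij}.$$

Substitution yields

$$\begin{aligned}
\bar F_i&=-\gamma+k_i^2\sum_{j\ne i}\Big[4d_ie^{-\ell_i}x_{ij}-\frac{4\alpha+2\beta e^{\ell_j-\ell_i}}{n}b_{ij}\Big],\\
\bar G_i&=k_i^2\sum_{j\ne i}\Big[-4d_ie^{-\ell_i}b_{ij}+\frac{12\alpha+4\beta e^{\ell_j-\ell_i}}{3n}b^{(3)}_{ij}\Big]+(\text{terms free of }\varphi),\\
\bar H&=-3\gamma\mu+\frac{\beta}{n^2}\sum_{i\ne j}e^{\ell_i}x_{ij}.
\end{aligned}$$

When all $e^{-\ell_i}$ equal a common value $\omega$, antisymmetry gives $\bar H=-3\gamma\mu$, as Theorem 1 requires. The equations $\bar F=0$ become

$$\sum_{j\ne i}(4\omega d_ix_{ij}-\lambda b_{ij})-\gamma/k_i^2=0,\qquad i=1,\dots,m.\tag{8}$$

At a solution, differentiation gives $A\mathbf 1=0$ and, for $j\ne i$,

$$A_{ij}=-k_i^2(4\omega d_i-2\lambda x_{ij}),\qquad
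C_{ij}=k_i^2(8\omega d_ix_{ij}-3\lambda b_{ij}),\qquad C_{ii}=-3\gamma.\tag{9}$$

The formula for $C_{ii}$ uses (8).

### 3.3 Construction of the cycles

**Proof of Theorem 2:** Relabel so that $d_1>-d_2>0$ and $d_j>0$ for $j\ge3$. We first balance oscillators 1 and 2, then add the others at high frequencies, and finally check stability.

*Step 1: the first two oscillators.* Let $\zeta=(d_1/|d_2|)^{1/2}>1$. Almost every real number has unbounded continued-fraction coefficients (Khinchin, 1964). For almost every $d$, suitable convergents therefore give infinitely many coprime pairs $k_1<k_2$ along which $k_2^2-\zeta^2k_1^2\to0$. Fix one for which

$$b:=\frac{\gamma(k_2^2-\zeta^2k_1^2)}{\lambda(\zeta^2-1)}\quad\text{satisfies}\quad |b|\le\frac1{12m}.\tag{10}$$

Put $x=(b+1/12)^{1/2}\in(0,1/2)$, and note that $m|b|/2\le x^2$. Take $\varphi_2=0$ and choose $\varphi_1$ with $B_1(k_1k_2\varphi_1)=x$. Then $x_{12}=x/(k_1k_2)$ and $b_{12}=b/(k_1k_2)^2$. Define

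$$h_1=\gamma+\lambda b/k_2^2,\qquad h_2=\gamma+\lambda b/k_1^2.$$

By (10), $k_1^2h_2=\gamma(k_2^2-k_1^2)/(\zeta^2-1)>0$ and $k_2^2h_1=\zeta^2k_1^2h_2$. Hence there is an $\omega>0$ with

$$4\omega|d_i|k_i^2x_{12}=h_i,\qquad i=1,2.$$

These are the equations (8) with only oscillators 1 and 2 present.

We will need the numbers $\sigma_i=k_i^2(2m\omega|d_i|-2\lambda x_{12})$ for $i=1,2$. With $\chi=\lambda(k_1^{-2}-k_2^{-2})>0$, they satisfy

$$x_{12}(\sigma_1-\sigma_2)=\chi\Big(2x^2-\frac{mb}{2}\Big)>0,\qquad
x_{12}(\sigma_1h_2-\sigma_2h_1)=2\gamma\chi x^2>0.\tag{11}$$

*Step 2: the other oscillators.* Fix a large even integer $Q$, depending only on $d,m,\gamma,\lambda$. By Dirichlet's approximation theorem, there are arbitrarily large multiples $K$ of $k_1k_2$ with $\operatorname{dist}(K\varphi_1,\mathbb Z)\le k_1k_2/K$. Limits below are taken along these $K$. For $j\ge3$ put

$$k_j=Q^{j-3}K,\qquad \varphi_j=1/(2k_j).$$

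If $j\ge3$ and $i<j$, then $N_{ij}=k_j$ and $k_j(\varphi_j-\varphi_i)=1/2+O(1/K)$ modulo 1. Thus

$$x_{ij},\,b_{ij}=O(K^{-2})\qquad\text{whenever }\{i,j\}\ne\{1,2\}.\tag{12}$$

So the left side of (8) is $O(K^{-2})$ at this point. On a ball of radius proportional to $1/K$, all phases are regular, and the left side is a polynomial in $(\varphi,\omega)$ with bounded second derivatives.

Let $\mathcal A$ be the limit of its $\varphi$-Jacobian $\operatorname{diag}(k_i^{-2})A$. For $j\ge3$, row $j$ of $\mathcal A$ sends a vector $e$ to $4\omega d_j(me_j-\sum_ie_i)$. These rows all vanish exactly when $e_j=(e_1+e_2)/2$ for every $j\ge3$. Eliminating these coordinates leaves the Schur complement

$$\operatorname{diag}(k_1^{-2},k_2^{-2})A_0,\qquad 
A_0=\begin{pmatrix}\sigma_1&-\sigma_1\\ \sigma_2&-\sigma_2\end{pmatrix}.$$

The $\omega$-derivative tends to $\omega^{-1}(h_1/k_1^2,h_2/k_2^2,0,\dots,0)$. By (11), the limiting Jacobian in $(\varphi,\omega)$, with $\varphi_2$ held fixed, is invertible.

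The inverse function theorem now gives an exact regular solution of (8) within distance $O(K^{-2})$. Estimate (12) still holds there. In particular, $C$ stays bounded, and $C_{ij}\to0$ for $i\le2<j$.

*Step 3: the two bounded eigenvalues.* The matrix $\operatorname{diag}(k_i^{-2})(A-aI)$ converges to $\mathcal A-a\operatorname{diag}(k_1^{-2},k_2^{-2},0,\dots,0)$. The determinant of this limit is a nonzero multiple of $\det(A_0-aI)$, whose roots $0$ and $\sigma_1-\sigma_2>0$ are simple. So $A$ has two corresponding simple real eigenvalues, and the left and right null vectors of the scaled matrix converge.

A left eigenvector of $A$ is $\operatorname{diag}(k_i^{-2})$ times such a left null vector, so its coordinates $j\ge3$ tend to zero. The two rates therefore converge to those of $A_0$ and $C_0$, where $C_0$ is the limiting upper-left $2\times2$ block of $C$.

By (9), $\operatorname{tr}C_0=-6\gamma$ and $C_0\mathbf 1=-(h_1,h_2)^\top$. The normalized left null vector of $A_0$ is $(-\sigma_2,\sigma_1)/(\sigma_1-\sigma_2)$. By (11), the rate of the zero eigenvalue tends to

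$$-\frac{2\gamma x^2}{2x^2-mb/2}\in[-2\gamma,0).$$

The two limiting rates sum to $-6\gamma$, so both are negative.

*Step 4: the large eigenvalues.* The first two rows of $K^{-2}A$ tend to zero. Its lower-right block, of size $m-2$, tends to

$$\Delta(mI-\mathbf 1\mathbf 1^\top),\qquad \Delta=\operatorname{diag}\big(4\omega d_jQ^{2(j-3)}\big).$$

This block is similar to the positive definite matrix $m\Delta-(\Delta^{1/2}\mathbf 1)(\Delta^{1/2}\mathbf 1)^\top$. For large $Q$ the entries of $\Delta$ are distinct, so the eigenvalues are simple by strict interlacing.

For a unit eigenvector $\xi$ of this symmetric matrix, the limiting right and left eigenvectors of $K^{-2}A$ are $(0,0,\Delta^{1/2}\xi)$ and $(*,*,\Delta^{-1/2}\xi)$. The rate is therefore

$$\xi^\top\Delta^{-1/2}(C_{ij})_{i,j\ge3}\,\Delta^{1/2}\xi+o(1).$$

The diagonal of $C$ contributes $-3\gamma$. The terms $8\omega d_ik_i^2x_{ij}$ become antisymmetric after conjugation and contribute zero. The remaining entries become $-3\lambda(d_j/d_i)^{1/2}k_ik_jb_{ij}$. These are $O(1/Q)$, since $|b_{ij}|\le\max(k_i,k_j)^{-2}$. Thus the rates are negative if $Q$, and then $K$, is large.

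*Step 5: return to the GAN.* Fix such $Q$ and $K$. For small $\epsilon$, Theorem 1 gives a stable cycle of the switched system. For large $\eta$, Claim 1 gives a stable cycle of (3).

On the unperturbed orbit, stage 0 takes total time $S=1/\omega$, and stage $i$ takes total time $2k_iv_i=S$. This proves property 1. Property 2 follows from $r=\epsilon R$ with $R$ bounded. Finally, the numbers of visits to symbols 1 and 2 are in the ratio $k_1:k_2$, so $M$ different pairs in Step 1 give $M$ different cycles. $\square$

### 3.4 Intuition for persistent mode collapse

While the generator is collapsed onto symbol $j$, the softmax gradient for a dropped symbol $i$ nearly vanishes. The discriminator keeps learning, however, and changes $\rho_i$ at rate $\epsilon d_i$ apart from damping. Oscillator $i$ thus receives energy in proportion to $d_ix_{ij}$.

Since $x_{ij}=-x_{ji}$, one oscillator gains and the other loses when $d_i$ and $d_j$ have the same sign. When the signs differ, both gain, and the gain can balance the damping supplied by the concavity of $L$. This resembles the interaction of positive- and negative-energy modes in mechanics (Krechetnikov and Marsden, 2007).

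The next claim shows that the objective itself is not at fault. Its arguments are standard; compare Nagarajan and Kolter (2017) and Flokas et al. (2021).

**Claim 2.** *For every positive $p$ and every $\eta>0$, the only equilibrium of (3) is $q=p$, $D=1/2$, and it is locally exponentially stable. It attracts every trajectory if $n=2$. It does so for every $n$ if the generator instead uses the entropic dual update $\dot\theta_i=\eta(r_i-r_0)$.*

**Proof:** At an equilibrium all rewards are equal and $D_i=p_i/(p_i+q_i)$, so $q=p$. The linearization of (4) there is

$$\dot r=-2\operatorname{diag}(p)\,r-J\vartheta,\qquad \dot\vartheta=\eta J^\top r,$$

where $\vartheta$ is the displacement of $\theta$ and $J=\partial q/\partial\theta$ is injective. The function $|r|^2+|\vartheta|^2/\eta$ and LaSalle's principle show that this linear system is asymptotically stable.

For the dual update, write $r$ and $D$ as functions of the discriminator logit, and set

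$$V=\eta^{-1}\mathrm{KL}(p\|q)+\sum_i\int_0^{w_i}\frac{r(s)}{D(s)}\,ds.$$

This function has compact sublevel sets, and $\dot V=\sum_ip_ir_i(e^{-w_i}-1)\le0$. LaSalle's principle gives $w\to0$ and $q\to p$. For (3) with $n=2$, replace the KL term by a suitable multiple of $\int_{p_1}^{q_1}(s-p_1)s^{-2}(1-s)^{-2}ds$. The same computation applies. $\square$

## 4 Variants of GANs

**Non-saturating loss.** If the generator ascends $\sum_iq_i\log D_i$, take $r_i=\log(2D_i)$. Then (4) holds with $(\alpha,\beta)=(2,0)$, so Theorems 2 and 3 apply.

**Other Lagrangians.** Chen et al. consider $\sum_ip_if_0(D_i)+\sum_iq_if_1(D_i)$ with smooth concave $f_0,f_1$, and update the outputs $D_i$ directly. Suppose that the saddle point $D^*$ is interior, with $f_1(D^*)=0$ and $f_0'(D^*)=-f_1'(D^*)=s\ne0$. The rewards $r_i=-f_1(D_i)$ satisfy $\dot r_i=-f_1'(p_if_0'+q_if_1')$. After rescaling time, this is (4) with

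$$\alpha=(f_1''-f_0'')/s^2,\qquad \beta=-2f_1''/s^2,$$

where derivatives are taken at $D^*$. So (5) holds whenever $f_0''(D^*)<0$, and both theorems apply with $1/2$ replaced by $D^*$. This covers their Kullback–Leibler, Jensen–Shannon and approximate Wasserstein objectives.

**The modified generator objective.** With exact expectations and the indicator kernel, Algorithm 1 of Chen et al. adds the loss $\sum_ip_i(\tilde q_i-q_i)^2$. The target $\tilde q_i=q_i+ar_i$, with $a>0$, is held fixed during differentiation. The effect is to replace $r_i$ by $(1+2ap_i)r_i$ in the generator's update. We use these products as the new rewards.

For Theorem 2, write $p_i=1/n+\epsilon\pi_i$ and $a'=2a/(1+2a/n)$. After rescaling time, $\alpha$ and $\beta$ are divided by $1+2a/n$, and $R_i'$ acquires the term $\epsilon a'\pi_i(1/n-q_i)$. This multiplies $d$ by $1+a'/n$ and adds constant forces on $\rho_i$ during stages 0 and $i$. Those forces change neither $\bar F$ nor $\partial_\varphi\bar G$. The addition to $\bar H$ is proportional to $\sum_i\pi_i=0$.

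For Theorem 3, the only new first-order term in (14) below is $2a\epsilon c_i(c_i-\hat q_i)$ in $\rho_i'$. It does no work over a period and does not change the divergence. Hence both theorems hold for every fixed $a$.

## 5 Examples and Consequences

### 5.1 An explicit cycle

For the original loss, take

$$p=\left(\tfrac13-\epsilon,\ \tfrac13+3\epsilon,\ \tfrac13-2\epsilon\right).$$

Then $d=(4,-1)$, and $(k_1,k_2)=(1,2)$ satisfies (10) with $b=0$. Step 1 gives $x=\omega=1/\sqrt{12}$. For small $\epsilon$ and large $\eta$, the generator is attracted to a cycle that collapses onto the symbols $1,0,2,0,2,0$ in turn. In the time units of (3), its period is asymptotic to $24\sqrt3\,\epsilon$.

### 5.2 Small generator learning rates

Replace each symbol by a mode consisting of $N$ equally likely points. Let the generator choose a mode by the reference softmax and then a uniform point in it. Give the discriminator one logit per point.

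On the invariant subspace where these logits agree within each mode, the flow is a time rescaling of (3) with ratio $N\eta$. A zero-sum perturbation within mode $i$ decays at rate $(p_i+q_i)D_i(1-D_i)/N$. So for every fixed $\eta>0$, including equal learning rates, the cycles of Theorem 2 exist and are stable once $N$ is large.

### 5.3 Minibatch training

Consider discrete updates with unbiased, locally bounded gradient estimates and step sizes $a_t$, where $\sum a_t=\infty$ and $\sum a_t^2<\infty$. Near a stable cycle, let $V$ be the integral of the squared distance to the cycle along a sufficiently long piece of the flow. Then $V$ is smooth, is comparable to the squared distance, and satisfies $\dot V\le-c_0V$. Until the iterates leave a small sublevel set $\{V<v\}$,

$$\mathsf E[V_{t+1}\mid\text{past}]\le(1-c_0a_t)V_t+C_0a_t^2.$$

By the supermartingale maximal inequality, the probability of leaving is at most $(V_0+C_0\sum a_t^2)/v$. On the complementary event, $V_t$ converges and $\sum a_tV_t<\infty$ almost surely, so $V_t\to0$. Thus minibatch training with small steps, started near the cycle, converges to it with probability arbitrarily close to one.

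## 6 Conclusion

We have proved that mode hopping can be a stable outcome of simultaneous GAN training with overlapping supports, full capacity and a unique, locally stable equilibrium. The cause is the difference between a gradient step on softmax logits and a dual step on probabilities. Three questions remain open: how often typical initializations reach these cycles, what happens for nearly uniform data outside $\mathcal K$, and whether the full softmax also has stable cycles of total collapse.

## 7 Appendix

### 7.1 Proof of Theorem 1

Shift $\varphi^*$ along $\mathbf 1$ so that it lies on no wall. Nearby trajectories cross the walls transversally and one at a time. The time-$S$ map therefore has the form

$$P(\varphi,\ell,\mu)=(\varphi+Se^{-\ell}+\epsilon U,\ \ell+\epsilon V,\ \mu+\epsilon W),$$

with $U,V,W$ smooth in the state, $S$ and $\epsilon$. At $\epsilon=0$, integration along the unperturbed trajectory gives

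$$V=\int_0^SF\,ds,\qquad W=\int_0^SH\,ds,\qquad U_i=\int_0^S\big[G_i-(S-s)e^{-\ell_i}F_i\big]ds.$$

**Existence.** We solve $Se^{-\ell}+\epsilon U=\mathbf 1$, $V=0$ and $W=0$, with $S$ unknown and $\varphi_1$ fixed. At $\epsilon=0$, the first equation says that $\ell=(\log S)\mathbf 1$. The others then say that $\bar F=0$ and $\mu=0$.

The derivative of $\bar F$ in $\log S$ is $C\mathbf 1$, because $\bar G$ is invariant under common shifts. Since $\nu_1\ne0$, this vector complements the range of $A$. The implicit function theorem gives a periodic point within $O(\epsilon)$ of the unperturbed one.

**The monodromy matrix.** For a frequency vector $\omega$, we have

$$\partial_\omega\int_0^SF(\varphi+s\omega,\ell,\mu)\,ds=\partial_\varphi\int_0^SsF(\varphi+s\omega,\ell,\mu)\,ds.$$

This is clear for smooth $F$. It extends to walls by mollifying in $\varphi$, since both integrals are locally smooth. Hence, at the unperturbed point,

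$$V_\ell=S\,\partial_\ell\bar F-S^{-1}\partial_\varphi\!\int_0^S sF\,ds,\qquad 
U_\varphi=S\,\partial_\varphi\bar G-S^{-1}\partial_\varphi\!\int_0^S(S-s)F\,ds.$$

Adding these gives

$$U_\varphi+V_\ell=S(C-A).\tag{13}$$

At the periodic point, with $O(\epsilon^2)$ errors omitted in every block,

$$DP-I=\begin{pmatrix}\epsilon U_\varphi&-I+O(\epsilon)&O(\epsilon)\\ \epsilon SA&\epsilon V_\ell&0\\ 0&O(\epsilon)&-\epsilon S\nu\end{pmatrix}.$$

**The conjugate pairs.** Rescaling $\ell$ by $\sqrt\epsilon$ turns this matrix into

$$\sqrt\epsilon\begin{pmatrix}0&-I&0\\ SA&0&0\\0&0&0\end{pmatrix}
+\epsilon\begin{pmatrix}U_\varphi&0&*\\0&V_\ell&0\\0&0&-S\nu\end{pmatrix}+O(\epsilon^{3/2}).$$

For $j\ge2$, the first matrix has the simple eigenvalues $z=\pm\mathrm i\sqrt{Sa_j}$. The right and left eigenvectors are $(e_j,-ze_j,0)$ and $(u_j,-u_j/z,0)$. First-order perturbation and (13) give the multipliers

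$$1\pm\mathrm i\sqrt{\epsilon Sa_j}+\tfrac12\epsilon S(\nu_j-a_j)+O(\epsilon^{3/2}).$$

Their squared modulus is $1+\epsilon S\nu_j+o(\epsilon)$.

**The remaining multipliers.** Write a multiplier as $1+\epsilon z$, with $z$ bounded. Eliminate $\ell$ using the first block row, and divide the other rows by $\epsilon$. The resulting matrix has diagonal blocks

$$SA+\epsilon\big[z^2I-z(U_\varphi+V_\ell)+E\big]+O(\epsilon^2)\quad\text{and}\quad-(z+S\nu)+O(\epsilon),$$

where $E$ does not depend on $z$. Its off-diagonal blocks are $O(\epsilon)$. Since zero is a simple eigenvalue of $A$, its determinant divided by $\epsilon$ converges locally uniformly to a nonzero multiple of

$$(z+S\nu)(z^2-S\nu_1z+u_1^\top E\mathbf 1).$$

The trivial multiplier makes $z=0$ a root for every $\epsilon$, so $u_1^\top E\mathbf 1=0$. By Hurwitz's theorem, the other two roots tend to $-S\nu$ and $S\nu_1$. This accounts for all $2m+1$ multipliers. $\square$

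### 7.2 Proof of Claim 1

We have $dy_i/dX_i=\kappa^{-1}y_i^2/(1+y_i)^2$. On compact subsets of $\{X_i<0\}$, it follows that $y_i$ and its first two derivatives are $O(\kappa)$. The same holds for $1/y_i$ on compact subsets of $\{X_i>0\}$.

Near any point of the cycle there is an index $j$ such that $X_i<0$ for all $i\ne j$. Put $s=y_j/(1+y_j)$. Then

$$Z=(1+y_j)\Big(1+(1-s)\sum_{i\ne j}y_i\Big).$$

Consequently, the right sides of (6)–(7) are smooth functions of $R$, $s\in[0,1]$ and $(y_i)_{i\ne j}$, with no other dependence on $\kappa$. When these $y_i$ vanish, they give stage 0 at $s=0$ and stage $j$ at $s=1$. They also give $X_j'=\rho_j$ for every $s$.

Cut the cycle into finitely many arcs, each of which either avoids the switching surfaces or is a short arc through one crossing. Near an arc of the first kind, the vector field converges in $C^1$.

Near a crossing of $X_j=0$, the speed $X_j'=\rho_j+o(1)$ is bounded away from zero, so we take $X_j$ as the independent variable. Then $s$ depends only on the independent variable and converges almost everywhere to a step function. The right side and its first two derivatives in the dependent variables are uniformly bounded, and they converge for each $X_j\ne0$. Apply Gronwall's inequality and dominated convergence to the equation and to its variational equation. This shows that the transition map and the transit time converge in $C^1$.

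The return map therefore converges in $C^1$. The limiting return map is a strict contraction near its fixed point in a suitable norm, so the same is true for small $\kappa$. $\square$

### 7.3 Proof of Theorem 3

**Reduction.** Put $c_1=c$, $c_2=c_0=1$ and $\epsilon=1/(n-1+c)$. We first work on the invariant subspace where all symbols other than 1 and 2 have the same logits as symbol 0. For a parameter $\nu>0$, let $\varsigma=\nu/(\alpha+\beta)$ and set

$$q_i=\epsilon\hat q_i,\qquad r_i=\epsilon\varsigma R_i,\qquad t=\varsigma\tau,\qquad \eta=(\epsilon\varsigma)^{-2}.$$

Write $\rho_i=R_i-R_0$ and $\mu=R_0$, and let sums over $j$ range over $\{1,2\}$. Then

$$\hat q_0=1+\epsilon\sum_j(c_j-\hat q_j)+O(\epsilon^2),\qquad \theta_i'=\hat q_i\Big(\rho_i-\epsilon\sum_j\hat q_j\rho_j\Big).$$

Up to smooth $O(\epsilon^2)$ terms, (4) becomes, for $i=1,2$,

$$\begin{aligned}
(\log\hat q_i)'&=\hat q_i\rho_i+\epsilon\sum_j(1-\hat q_i-\hat q_j)\hat q_j\rho_j,\\
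\rho_i'&=c_i-\hat q_i+\epsilon\sum_j(c_j-\hat q_j)-\epsilon\varsigma(\alpha c_i+\beta\hat q_i)(\rho_i+\mu)+\epsilon\nu\mu,\\
\mu'&=-\epsilon\sum_j(c_j-\hat q_j)-\epsilon\nu\mu.
\end{aligned}\tag{14}$$

At $\epsilon=0$, the variable $s_i=1/\hat q_i$ satisfies $s_i'=-\rho_i$ and $\rho_i'=c_i-1/s_i$. This oscillator conserves

$$E_i=\rho_i^2/2+c_is_i-1-\log(c_is_i).$$

**Large oscillations.** Let $y_-(V)<1<y_+(V)$ be the solutions of $y-1-\log y=V$, and put $g=y_+-y_-$. The period is

$$T=\frac{\sqrt{2E_i}}{c_i}\int_0^1\frac{g'(E_it)}{\sqrt{1-t}}\,dt.$$

From $y_\pm'=y_\pm/(y_\pm-1)$ we get $|g'(V)-1|+V|g''(V)|=O(V^{-1/2})$ on $(0,\infty)$. Therefore

$$E_i\sim c_i^2T^2/8,\qquad dE_i/d\log T\sim c_i^2T^2/4\qquad(T\to\infty).\tag{15}$$

So we may use the coordinate $\ell_i=\log T$, together with the phase $\varphi_i$ that vanishes at the minimum of $s_i$. This puts (14) in the form (2), with no walls.

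The function $\tilde s=s_i/T^2$ satisfies $\partial_\varphi^2\tilde s=-c_i+1/(T^2\tilde s)$. Its maximum, at phase $1/2$, tends to $c_i/8$. Hence, smoothly on compact subsets of $(0,1)$,

$$\tilde s\to\tfrac{c_i}{2}\varphi_i(1-\varphi_i),\qquad \rho_i/T\to c_iB_1(\varphi_i),\qquad \hat q_i\to0.\tag{16}$$

We also need limits on the whole circle. The function $\rho_i/T$ is bounded, so it converges in $L^1$. Since $\langle\hat q_i\rangle=c_i$, the function $\hat q_i$ converges weakly to a point mass $c_i$ at phase zero.

Finally, $\log\tilde s$ converges in $L^1$. To see this, let $\varphi^0\in(0,1/2)$ be the phase at which $s_i=1/c_i$. Convexity of the potential bounds the travel time to this point by $O(E_i^{-1/2})$, so $\varphi^0=O(T^{-2})$. On $[0,\varphi^0]$ we have $|\log\tilde s|\le2\log T+2\sqrt{\hat q_i}$, whose integral tends to zero by Cauchy–Schwarz. On $[\varphi^0,1/2]$, concavity bounds $\tilde s$ below by a fixed multiple of $\varphi_i-\varphi^0$, which gives uniform integrability. The other half-period is symmetric.

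**Averaging.** Let both oscillators have period $T$, with phase difference $\phi=\varphi_1-\varphi_2\in(0,1)$. Put $M_i=\langle\rho_i^2\rangle$, so that $M_i\sim c_i^2T^2/12$. Along an unperturbed orbit,

$$\langle\rho_i\rangle=\langle\hat q_i\rho_i\rangle=0,\qquad 
\langle\hat q_i\rho_i^2\rangle=c_iM_i,\qquad \langle s_if'\rangle=\langle\rho_if\rangle$$

for every $T$-periodic function $f$. Also $\hat q_j\rho_j=-(\log s_j)'$ and $\hat q_j^2\rho_j=\hat q_j'$.

Insert (14) into $E_i'=\rho_i\rho_i'+(1-c_is_i)(\log\hat q_i)'$. The terms with $j=i$ in the sums are total derivatives. We obtain $\bar H=-\nu\mu$ and

$$\bar F_i=\frac{\Gamma_i-\nu c_iM_i}{dE_i/d\log T},\qquad
\Gamma_i=(c_i-1)\langle\rho_i\hat q_j\rangle+c_i\langle\rho_i\log s_j\rangle+\langle\hat q_i(\log s_j)'\rangle,$$

where $j=3-i$.

After scaling, each average is a convolution of two functions that converge as distributions, and smoothly away from phase zero. Such convolutions converge smoothly away from $\phi=0$. The third term in $\Gamma_i$ is $O(1/T)$. Thus, in $C^1$ on compact subsets of $(0,1)$,

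$$\Gamma_1/T\to c(c-1)(\phi-\tfrac12)+c^2\Lambda(\phi),\qquad \Gamma_2/T\to-\Lambda(\phi),$$

where

$$\Lambda(\phi)=\int_0^1B_1(\psi+\phi)\log\big(\psi(1-\psi)\big)d\psi=(1-\phi)\log(1-\phi)-\phi\log\phi.$$

**Balance.** Eliminating $\nu$ from $\bar F=0$ gives $\Gamma_1/(c_1M_1)=\Gamma_2/(c_2M_2)$. Its limiting form is

$$\Lambda(\phi)+\frac{c-1}{c(c+1)}(\phi-\tfrac12)=0.$$

The coefficient lies in $(0,1/5)$. We have $\Lambda(0.9)<-0.13$ and $\Lambda(1)=0$, while $\Lambda'=-2-\log(\phi(1-\phi))>0$ on $[0.9,1)$. So there is a simple root $\phi_0\in(0.9,1)$, with $\Lambda(\phi_0)<0<\Lambda'(\phi_0)$.

For all large $T$, this gives a smooth family of solutions $\phi(T)\to\phi_0$ and $\nu(T)\sim-12\Lambda(\phi_0)/T>0$. Along this family, $\partial_\phi\bar F_1>0>\partial_\phi\bar F_2$. Hence the nonzero eigenvalue of $A$ is positive, and its left null vector $u$, normalized by $u^\top\mathbf 1=1$, has positive entries.

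Differentiate $\bar F=0$ along the family and multiply by $u^\top$. Using (15), we obtain

$$\nu_1=\nu\,\frac{d\log\nu}{d\log T}\sum_{i=1}^2u_ic_i\big(\tfrac13+o(1)\big).$$

By the mean value theorem, there are arbitrarily large $T$ with $-2<d\log\nu/d\log T<0$. This condition is open, so we may also require $\sin T\ne0$. Fix such a large $T$. Then

$$-\nu(c_1+c_2)<\nu_1<0,\tag{17}$$

and Theorem 1 gives a periodic orbit for all large $n$.

**Stability within the subspace.** Use the coordinates $(\theta_a,R_a)$, $a=0,1,2$, and let $m_a$ be the total generated mass of group $a$. The $\theta$-part of the divergence is

$$\sum_a(1-2m_a)\theta_a'=\Big(\sum_a\theta_a-2\log Z\Big)',$$

which integrates to zero over a period. The conserved sum of all logits contributes only a multiplier 1. The $R$-part has mean $-\epsilon\nu(c_1+c_2+1)+o(\epsilon)$.

Comparing Liouville's formula with the product of the multipliers in Theorem 1 gives $\nu_1+\nu_2=-\nu(c_1+c_2)$. By (17), $\nu_2<0$ as well.

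**Stability across the subspace.** By symmetry, zero-sum perturbations of the other $n-2$ symbols split into identical two-dimensional linear systems. At $\epsilon=0$, each is the rotation $\vartheta'=\varrho$, $\varrho'=-\vartheta$, with the nonreal multipliers $e^{\pm\mathrm iT}$. So the multipliers remain a conjugate pair for small $\epsilon$.

The trace of this linear system is $\theta_0'-\epsilon\nu+O(\epsilon^2)$, whose integral over a period is negative. Both multipliers therefore lie inside the unit circle, and the orbit is a stable cycle of the full flow.

Finally, by (16), $T$ can be chosen so large that $\hat q_i<\delta c_i/2$ during a fraction at least $1-\delta/2$ of the unperturbed period. The stated bound follows for large $n$. $\square$
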